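\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TD}{\operatorname{TD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\rvec}{\boldsymbol{\rho}}
\newcommand{\svec}{\boldsymbol{\sigma}}

\title[Trace distance over product states]{Trace distance over product states:
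DQC1-hardness at inverse-polynomial accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Total variation between product measures has a fully polynomial approximation
scheme. We show that this fails for product quantum states of unbounded local
dimension, unless computation with one clean qubit (DQC1) is classically easy.
Given two $d\times d$ density matrices $\rho,\sigma$ and $n$ in unary, it is
DQC1-hard, under Turing reductions, to estimate
$\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1$ to inverse-polynomial additive
error. This holds even when both states lie within $1/n^2$ of the maximally
mixed state. A fully polynomial scheme would also solve the decisional
Diffie--Hellman problem in prime-order subgroups of prime fields.
We then consider factors that leave a common pure state, without coherence,
with probability at most $1/(2n)$. Here
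$O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ Hamming slices give relative
error $\varepsilon$. The exponent of the resulting quasi-polynomial algorithm
has optimal order, unless polynomial-size DQC1 circuits on $\ell$ qubits can be
simulated in time $2^{o(\ell)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_1,\dots,\rho_n$ and $\sigma_1,\dots,\sigma_n$ be density matrices on
$\C^d$, and form the product states
\[
\rvec:=\rho_1\otimes\cdots\otimes\rho_n,
\qquad
\svec:=\sigma_1\otimes\cdots\otimes\sigma_n.
\]
Their trace distance
\[
\TD(\rvec,\svec):=\tfrac12\norm{\rvec-\svec}_1
\]
is the largest bias with which a measurement can tell them apart \cite{Hel76}.
For diagonal matrices it is the total variation distance (TV) between two
product measures, and for $d=2$ these are Bernoulli products.

The diagonal case is now well understood. On the analytic side, Avital,
Kontorovich and Salafatinos \cite{AKS26} proved that the first Hamming slice
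determines TV up to a constant factor when all Bernoulli parameters are at most
$1/(2n)$. Constant-factor formulas without this restriction followed in
\cite{Smi26,AKVZ26}. On the algorithmic side, exact evaluation is
$\#\mathrm P$-hard \cite{BGM23}, yet relative error $\varepsilon$ is achievable
in time $\poly(n,d,1/\varepsilon)$, by randomized algorithms (an FPRAS)
\cite{FGJW23,ABG26} and by a deterministic one \cite{FLL24}.

For noncommuting factors, the closest earlier result is due to He, Myrisiotis,
Nie and Wan \cite{HMNW26}, who efficiently approximate $\TD(\rvec,\svec)$
within a universal constant factor. This leaves the question of whether the
approximation schemes extend as well. The inputs contain no entanglement and
are given explicitly, so the known hardness results for states prepared by
circuits \cite{Wat02} and for Schatten norms of local Hamiltonians \cite{CM18}
do not answer it.

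We show that the answer is negative, under either of two standard complexity
assumptions. The obstruction appears already for small perturbations of one
fixed state. Moreover, the slice decomposition of \cite{AKS26} survives
noncommutativity, and in its own regime it gives a conditionally optimal
algorithm.

\medskip\noindent\textbf{Main results.}
The \emph{trace estimation} problem asks, for a unitary circuit $U$ on $\ell$
qubits and an integer $N$ in unary, for $2^{-\ell}\re\tr U$ up to error $1/N$.
It is complete for DQC1, the class of problems solvable with one clean qubit
\cite{KL98,SJ08}. We say that $\rvec,\svec$ are in the \emph{flat regime} if
$d$ is a power of two and
\[
\rho_i,\sigma_i\ \preceq\ \Big(1+\frac1{n^2}\Big)\frac Id
\qquad\text{for all }i.
\]
Every factor is then within trace distance $1/n^2$ of $I/d$.

\begin{theorem}[Flat regime: DQC1-completeness]\label{thm:flat}
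The following problem is equivalent to trace estimation under polynomial-time
Turing reductions: given the factors of $\rvec,\svec$ in the flat regime, with
$d$ part of the input, and $1/\varepsilon$ in unary, estimate
$\TD(\rvec,\svec)$ to additive error $\varepsilon$. The hardness reduction
makes three nonadaptive queries, each of the form
$\TD(\rho^{\otimes n},\sigma^{\otimes n})$.
\end{theorem}

We say that $\rvec,\svec$ are in the \emph{small regime} if, with respect to
$\C^d=\C\oplus\C^{d-1}$,
\begin{equation}\label{eq:small}
\rho_i=(1-p_i)\oplus A_i,\qquad \sigma_i=(1-q_i)\oplus B_i,
\qquad p_i,q_i\le\frac1{2n}.
\end{equation}
For $d=2$ this is the regime of \cite{AKS26}. Let $\Delta_j$ be the trace norm
of $\rvec-\svec$ on the $j$th Hamming slice (Definition~\ref{def:slices}), and
for $\varepsilon<1/16$ put
$k_\varepsilon:=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

\begin{theorem}[Small regime: the cost of summing slices]\label{thm:small}
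\leavevmode
\begin{enumerate}
\item[(a)] In the small regime, for $n\ge2$ and $k\ge1$,
\[
\Big(1-\frac{10}{k!}\Big)\TD(\rvec,\svec)
\ \le\ \frac12\sum_{j\le k}\Delta_j\ \le\ \TD(\rvec,\svec).
\]
Hence relative error $\varepsilon$ is achievable in deterministic time
$(nd/\varepsilon)^{O(k_\varepsilon)}$.
\item[(b)] Suppose that a randomized algorithm achieves additive error
$\varepsilon$ in the small regime in time $(nd/\varepsilon)^{o(k_\varepsilon)}$
as $\varepsilon\to0$, even just for identical factors. Then trace estimation
on $\ell$ qubits, with $\poly(\ell)$ gates and $N=\poly(\ell)$, can be solved
in randomized time $2^{o(\ell)}$.
\end{enumerate}
\end{theorem}

In the Appendix we reduce the decisional Diffie--Hellman problem (DDH)
\cite{Bon98} to trace estimation on few qubits. Both lower bounds can therefore
be based on a classical problem.

\begin{corollary}\label{cor:ddh}
Consider DDH in a subgroup of odd prime order $p$ of $\mathbb F_q^\times$, with
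$q$ prime. An FPRAS for $\TD(\rho^{\otimes n},\sigma^{\otimes n})$, running in
time $\poly(n,d,1/\varepsilon)$, would solve it in randomized time
$\poly(\log q)$. An algorithm as in Theorem~\ref{thm:small}(b) would solve it
in randomized time $p^{o(1)}$ whenever $\log q\le\poly(\log p)$.
\end{corollary}

Our reductions need $d$ to grow. For identical factors this is unavoidable,
since Schur--Weyl duality gives a polynomial-time algorithm for each fixed $d$.
We do not settle the case of nonidentical factors of bounded dimension.

\section{Definitions and notation}\label{sec:setup}

The operator norm is $\norm{\cdot}$, the trace norm is $\norm{\cdot}_1$, and
$\tau$ is the trace divided by the dimension. We write $A^+$ for the
pseudoinverse and $A^{(i)}$ for $A$ acting on the $i$th tensor factor. The
letter $C$ denotes a universal constant, which may change from one occurrence
to the next.

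Input matrices have rational real and imaginary parts, and running times omit
factors polynomial in the bit length of an entry. Circuits consist of one- and
two-qubit gates with efficiently computable entries. Our constructions are
described with exact matrices, and rounding is addressed at the end of the
proof of Theorem~\ref{thm:reduction}.

\begin{definition}[Shorted trace]
For $\Sigma\succ0$ and an orthogonal projection $P$, put
\[
Z(\Sigma,P):=\tr\,(P\Sigma^{-1}P)^{+}.
\]
This is the trace of the shorted operator of $\Sigma$ to the range of $P$, in
the sense of \cite{AT75}.
\end{definition}

\begin{definition}[Slices]\label{def:slices}
Under \eqref{eq:small}, for $S\subseteq\{1,\dots,n\}$ put
\[
\delta_S:=\prod_{i\notin S}(1-p_i)\bigotimes_{i\in S}A_i
-\prod_{i\notin S}(1-q_i)\bigotimes_{i\in S}B_i,
\qquad
\Delta_j:=\sum_{|S|=j}\norm{\delta_S}_1.
\]
\end{definition}

Since $\rvec-\svec=\bigoplus_S\delta_S$, we have
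\begin{equation}\label{eq:slices}
2\TD(\rvec,\svec)=\sum_{j=0}^n\Delta_j.
\end{equation}

\section{Proof of Theorem \ref{thm:flat}}\label{sec:flat}

The reduction has three steps. First, the convex function
$\lambda\mapsto\norm{\rvec-\lambda\svec}_1$ has corners, and the size of a
corner is twice a shorted trace (Lemma~\ref{lem:corner}). Second, we encode a
circuit in the inverse of a Hamiltonian in which a central system interacts
with identical registers placed at random on a cycle (Lemma~\ref{lem:ring}).
Third, we obtain this Hamiltonian by compressing a tensor power to the kernel
of a sum of one-site operators (Lemma~\ref{lem:charge}). The random placement
is essential to the argument: prescribing the position of every register would
cost an exponentially small factor.

\begin{lemma}[Measuring a corner]\label{lem:corner}
Let $0\prec\Sigma\preceq I$ act on a space of dimension $\mathsf d$, with at
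most $\nu\mathsf d$ eigenvalues below $\beta>0$. Let $Y$ be Hermitian, with all
nonzero eigenvalues of modulus in $[g,1]$, where $g>0$, and let $P$ project
onto $\ker Y$. Put $f(x):=\norm{\Sigma^{1/2}(Y+xI)\Sigma^{1/2}}_1$. Then for
$h>0$,
\[
0\ \le\ \frac{f(h)+f(-h)-2f(0)}{2h}-Z(\Sigma,P)
\ \le\ \Big(2\nu+\frac{2h}{\beta^2g^2}\Big)\mathsf d.
\]
\end{lemma}

\begin{proof}
Let $\Xi:=\Sigma^{1/2}Y\Sigma^{1/2}$ and $Z:=Z(\Sigma,P)$. The kernel of $\Xi$
is the range of $\Sigma^{-1/2}P$, and the orthogonal projection onto it is
\[
P_0=\Sigma^{-1/2}(P\Sigma^{-1}P)^+\Sigma^{-1/2}.
\]
Thus $\tr P_0\Sigma=Z$. Pairing $\Xi\pm h\Sigma$ with the unitary
$\sgn(\Xi)\pm P_0$ gives
\[
f(\pm h)\ge f(0)\pm h\tr(\sgn(\Xi)\Sigma)+hZ,
\]
which proves the lower bound.

For the upper bound, note that $B:=\Sigma^{-1/2}Y^+\Sigma^{-1/2}$ satisfies
$\Xi B\Xi=\Xi$, so that $\Xi^+=(I-P_0)B(I-P_0)$. Let $R$ be the spectral
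projection of $\Sigma$ for $[\beta,\infty)$. Then $\norm{RBR}\le1/(\beta g)$
and $\rank(B-RBR)\le2\nu\mathsf d$. Hence at most $2\nu\mathsf d$ singular
values of $\Xi^+$ exceed $1/(\beta g)$. The spectral projection $P_1$ of $\Xi$
for $(-\beta g,\beta g)$ therefore satisfies
\[
\tr P_1\Sigma\le Z+2\nu\mathsf d.
\]
Set $G:=\frac12\Xi^+(I-P_1)\Sigma(I+P_1)$. Then $\norm G\le1/(\beta g)$ and
$\Xi G+G^*\Xi=\Sigma-P_1\Sigma P_1$, so
\[
\Xi+x\Sigma=(I+xG)^*\Xi(I+xG)-x^2G^*\Xi G+xP_1\Sigma P_1.
\]
The first term on the right has trace norm at most
$\tr[(I+xG)^*\abs\Xi(I+xG)]$. When we add these bounds for $x=\pm h$, their
linear parts cancel. Since $\norm\Xi_1\le\mathsf d$, we get
\[
f(h)+f(-h)\le2f(0)+4h^2\norm G^2\mathsf d+2h\tr P_1\Sigma.\qedhere
\]
\end{proof}

From now on $U$ is a circuit with $s\ge1$ gates, acting on $m$ registers of $b$
qubits each. Theorem~\ref{thm:flat} needs only $b=1$; larger $b$ is used in
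Section~\ref{sec:small}. Fix an integer $N\ge\max\{100,m+1,b,s\}$ and put
\[
n:=m+1,\quad t:=N^{-2},\quad u:=N^{-3},\quad L:=N^8,\quad w:=2^{b+2}.
\]
The number we shall estimate is
\[
r:=1-2t+2t\re\tau(U)\in[0,1].
\]

The next lemma uses the history states of Feynman and Kitaev \cite{KSV02}. It
also uses the fact that threshold functions of $L$ variables have monotone
formulas of size $L^C$, constructible in polynomial time. This follows from
the sorting networks of depth $O(\log L)$ in \cite{AKS83}.

\begin{lemma}[Registers at random positions]\label{lem:ring}
In time $\poly(2^b,N)$ one can construct integers $E,K\le N^C$, a space
$\mathcal C$ of dimension at most $wE$, and operators $A_\theta\succeq0$ on
$\mathcal C$ and $M(\theta)$ on $\C^{2^b}$, for $\theta\in\Z_L$, with the
following properties.
\begin{enumerate}
\item[(i)] $\norm{A_\theta}\le N^C$, $A_{L-1}\succeq I/K$, and
$I\preceq M(\theta)\preceq2K^2I$. Moreover, $M(\theta)=I$ for all but $4b+2$
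values of $\theta$.
\item[(ii)] For $c$ uniform in $\Z_L^m$, the operator
\[
H_c:=\sum_{\theta\in\Z_L}A_\theta\otimes M(\theta-c_1)\otimes\cdots\otimes
M(\theta-c_m)
\]
satisfies
\[
\abs{\frac{\E\tr H_c^{-1}}{w2^{mb}}-r}\le27t^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The gates.}
Let $D:=4b+1$. Let $\Pi_1,\dots,\Pi_{4b}$ list the projections onto
$\ket0,\ket1,\ket+,\ket-$ of the individual qubits of a register, and set
$\Pi_0=\Pi_D=I$. Let $\mathcal W=\C^w$ consist of two work qubits and $b$ idle
ones. Each gate of $U$ can be applied by swapping its qubits with the work
qubits, acting there, and swapping back. A swap consists of three CNOT gates,
and a CNOT in either direction is controlled by the register qubit, in the
basis $\ket0,\ket1$ or $\ket+,\ket-$. Hence
$I_{\mathcal W}\otimes U=G_T\cdots G_1$ with $T\le13s$ and
\[
G_k=W_{k,0}\otimes\Pi^{(i_k)}_{l(k,0)}+W_{k,1}\otimes\Pi^{(i_k)}_{l(k,1)},
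\qquad \Pi_{l(k,0)}+\Pi_{l(k,1)}=I,
\]
where $W_{k,0},W_{k,1}$ are unitaries on $\mathcal W$. We write $U$ also for
$I_{\mathcal W}\otimes U$.

\emph{The positions.}
Identify $\Z_L$ with $\{0,\dots,L-1\}$. With $K$ to be chosen below, put
$M(l):=I+K^2\Pi_l$ for $0\le l\le D$, and $M(\theta):=I$ otherwise. Call $c$
\emph{separated} if $c_i\le L-D-2$ for all $i$ and $\abs{c_i-c_j}>2D$ for all
$i\ne j$. A uniform $c$ fails to be separated with probability at most
$5m^2D/L\le5t^2$.

For separated $c$, call the points $c_i+l$ with $0\le l\le D$ \emph{active},
and call the points $c_i$ and $c_i+D$ \emph{markers}. The point $L-1$ is not
active. We have
\[
\bigotimes_{i=1}^mM(\theta-c_i)=I+K^2\Pi(\theta),
\]
where $\Pi(c_i+l):=\Pi_l^{(i)}$, and $\Pi(\theta):=0$ for inactive $\theta$.

\emph{Locating the $i$th register.}
For Boolean variables $y_0,\dots,y_{L-2}$ and $0\le a\le L-D-2$, put
$z_a:=y_a\wedge y_{a+D}$ and
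\[
F_{i,a}:=z_a\wedge\Big[\sum_{a'<a}z_{a'}\ge i-1\Big]
\wedge\Big[\sum_{a'>a}z_{a'}\ge m-i\Big].
\]
Let $c$ be separated, and let $y$ be the indicator either of the markers or of
all active points. In both cases $z$ is the indicator of $\{c_1,\dots,c_m\}$.
So $F_{i,a}$ holds exactly when $a$ is the $i$th smallest entry of $c$.

Convert a monotone formula for $F_{i,a}$ into a graph with two terminals: a
variable $y_\theta$ becomes an edge labelled $\theta$, and $\wedge,\vee$ become
series and parallel composition. If $F_{i,a}$ is identically false, use no
edges. The resulting \emph{switch} has size at most $N^C$. If $a$ is the $i$th
smallest entry of $c$, its terminals are joined by a path labelled by markers.
Otherwise they are joined by no path with active labels.

\emph{The Hamiltonian.}
Start with main vertices $0,\dots,T$. For each $k\in\{1,\dots,T\}$ and each
$a$, add two vertices $v,v'$ and two fresh copies of the switch for
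$F_{i_k,a}$, one between $k-1$ and $v$, the other between $v'$ and $k$. Call
this the \emph{gadget} $(k,a)$. Let $V$ be the set of all vertices, and
$\mathcal C:=\C^V\otimes\mathcal W$. A vector in
$\mathcal C\otimes\C^{2^{mb}}$ is a family $\psi=(\psi_x)_{x\in V}$ with
$\psi_x\in\mathcal W\otimes\C^{2^{mb}}$.

We introduce linear maps $\lambda_e:\mathcal C\to\mathcal W$, each with a label
$\theta_e\le L-2$. Each switch edge $\{x,x'\}$ contributes the map
$\psi\mapsto\psi_x-\psi_{x'}$, with the label of that edge. Each gadget $(k,a)$
contributes two \emph{gate maps},
\[
\psi\mapsto\psi_{v'}-W_{k,j}\psi_v\quad\text{with label }a+l(k,j),
\qquad j=0,1.
\]
Let $E\le N^C$ bound both $\abs V$ and the number of maps, and put $K:=E/t^2$.
For $\theta\le L-2$ set
$A'_\theta:=K^{-1}\sum_{e:\,\theta_e=\theta}\lambda_e^*\lambda_e$. Let
$A'_{L-1}$ be the operator with quadratic form
$\norm{\psi_0}^2+t\norm{\psi_0-\psi_T}^2+K^{-1}\norm\psi^2$.
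Define $H'_c$ as in (ii), with $A'_\theta$ in place of $A_\theta$.

The $(0,0)$ block of $(H'_c)^{-1}$ is $S_c^{-1}$, where the Schur complement
$S_c$ is given by
\[
\langle\phi,S_c\phi\rangle=\min_{\psi:\,\psi_0=\phi}\langle\psi,H'_c\psi\rangle.
\]
For every $c$ we have $H'_c\succeq A'_{L-1}\otimes I$, so $H'_c\succeq I/K$ and
$S_c\succeq I$. Now let $c$ be separated. Permuting the registers does not
change traces, so we may assume $c_1<\cdots<c_m$. Then
\begin{equation}\label{eq:energy}
\begin{split}
\langle\psi,H'_c\psi\rangle={}&\norm{\psi_0}^2+t\norm{\psi_0-\psi_T}^2
+\frac1K\Big(\norm\psi^2+\sum_e\norm{\lambda_e\psi}^2\Big)\\
&+K\sum_e\norm{\Pi(\theta_e)\lambda_e\psi}^2.
\end{split}
\end{equation}
We claim that
\begin{equation}\label{eq:schur}
\norm{S_c-I-t(2I-U-U^*)}\le5E/K=5t^2.
\end{equation}

Fix a unit vector $\phi$. To bound $S_c$ from above, put
$\psi_k:=G_k\cdots G_1\phi$ at the main vertices. In the gadget $(k,c_{i_k})$,
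give every vertex of the first switch the value $\psi_{k-1}$, and every vertex
of the second the value $\psi_k$. In any other switch, copy the value of its
main terminal to the vertices joined to it by active edges, and put $0$
elsewhere. In these other gadgets $\psi_v=\psi_{v'}=0$. The last sum in
\eqref{eq:energy} now vanishes, because
$\Pi^{(i_k)}_{l(k,j)}(G_k-W_{k,j})=0$. The term with coefficient $1/K$ is at
most $5E/K$, and $\psi_T=U\phi$. This gives one side of \eqref{eq:schur}.

For the other side, take any $\psi$ with $\psi_0=\phi$, and let
$\zeta:=\psi_T-U\phi$. In the gadget $(k,c_{i_k})$, the vector
$\psi_{v'}-G_k\psi_v$ is the sum of $\Pi(\theta_e)\lambda_e\psi$ over the two
gate maps. Both of its switches contain a simple path between the terminals
along which $\Pi(\theta_e)=I$. Applying the triangle inequality along these
paths, for $k=1,\dots,T$, gives
\[
\norm\zeta\le\sum_e\norm{\Pi(\theta_e)\lambda_e\psi}.
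\]
By Cauchy--Schwarz, \eqref{eq:energy} is at least
\[
1+t\norm{\phi-U\phi}^2-4t\norm\zeta+\frac KE\norm\zeta^2
\ \ge\ 1+t\norm{\phi-U\phi}^2-\frac{4t^2E}K.
\]
This proves \eqref{eq:schur}.

\emph{The trace.}
Inversion is $1$-Lipschitz on operators $\succeq I$, and
$0\preceq2I-U-U^*\preceq4I$. So \eqref{eq:schur} gives
$\abs{\tau(S_c^{-1})-r}\le5t^2+16t^2$ for separated $c$. Since
$\tau(S_c^{-1})\in[0,1]$ for all $c$,
\[
\abs{\E\,\tau(S_c^{-1})-r}\le26t^2.
\]
Finally, let $\Gamma$ act on $\mathcal C$ as $1$ at the vertex $0$ and as
$t^2/(EK)$ at every other vertex. Put
$A_\theta:=\Gamma^{-1/2}A'_\theta\Gamma^{-1/2}$. Then (i) holds, and
$\tr H_c^{-1}=\tr\Gamma(H'_c)^{-1}$. In this trace, divided by $w2^{mb}$, the
vertex $0$ contributes $\tau(S_c^{-1})$. The other vertices contribute at most
$t^2$ in total, because $(H'_c)^{-1}\preceq KI$. This proves (ii).
\end{proof}

We shall twice use the following consequence of the union bound.

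\begin{lemma}\label{lem:count}
Suppose that at most a fraction $u$ of the eigenvalues of $B\succ0$ differ from
$1$, and let $k\le N$ and $J\ge1$ be integers. Then all but a fraction $N^{-J}$
of the eigenvalues of $B^{\otimes k}$ are products of at most $J$ eigenvalues
of $B$.
\end{lemma}

\begin{proof}
Among $k$ independent uniformly chosen eigenvalues, at least $J$ differ from
$1$ with probability at most $(ku)^J\le N^{-J}$.
\end{proof}

\begin{lemma}[Compression of a tensor power]\label{lem:charge}
In time $\poly(2^b,N)$ one can construct an integer $d$ with
$N^3\le d\le2^bN^C$, Hermitian operators $\hat\sigma,\hat Q$ on $\C^d$, and a
number $\Lambda\ge N^{-C}d^n$, with the following properties.
\begin{enumerate}
\item[(i)] $N^{-C}I\preceq\hat\sigma\preceq I$, and at most $ud$ eigenvalues of
$\hat\sigma$ differ from $1$.
\item[(ii)] $\hat Q$ has integer eigenvalues and $\norm{\hat Q}\le2mL$.
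\item[(iii)] The interval $[(1+10u)d,(1+12u)d]$ contains a power of two.
\item[(iv)] If $P$ projects onto $\ker\sum_{i=1}^n\hat Q^{(i)}$, then
$\abs{Z(\hat\sigma^{\otimes n},P)/\Lambda-r}\le28t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the objects of Lemma~\ref{lem:ring}. A site will be the direct sum of a
\emph{hub} space and a \emph{register} space,
\[
\mathcal K_0:=\C^{mL}\otimes\mathcal C,\qquad
\mathcal K_1:=\C^L\otimes\C^{2^b}\otimes\C^\mu,
\]
of dimensions $d_0$ and $d_1$, so that $d=d_0+d_1$. We choose the multiplicity
$\mu$ between $8N^4E$ and $24N^4E$. This gives $d_0/d_1\le u/2$. As $\mu$ runs
through this range, $d$ grows by a factor greater than $5/2$, in steps of ratio
at most $1+N^{-4}$. So some choice of $\mu$ satisfies (iii).

On $\mathcal K_1$ put $M_1:=\sum_{x\in\Z_L}\proj x\otimes M(-x)\otimes I$. At
most a fraction $(4b+2)/L\le u/2$ of its eigenvalues differ from $1$. Write the
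shift $\ket x\mapsto\ket{x+1}$ on $\mathcal K_1$ as $e^{2\pi\ii Q/L}$, where
$Q$ is Hermitian with spectrum $\{0,\dots,L-1\}$. Then
\begin{equation}\label{eq:shift}
e^{2\pi\ii\theta Q/L}M_1e^{-2\pi\ii\theta Q/L}
=\sum_{x\in\Z_L}\proj x\otimes M(\theta-x)\otimes I.
\end{equation}
On $\mathcal K_0$, with $\eta\in(0,1]$ to be chosen, put
\[
M_0:=\eta I+\sum_{\theta\in\Z_L}\proj{\chi_\theta}\otimes A_\theta,
\qquad
\ket{\chi_\theta}:=\sum_{j=0}^{mL-1}e^{2\pi\ii\theta j/L}\ket j.
\]
Define
\[
\hat\sigma:=\eta M_0^{-1}\oplus M_1^{-1},
\qquad
\hat Q:=\Big(-\sum_{j=0}^{mL-1}(mL+j)\proj j\otimes I\Big)\oplus(LI+Q).
\]
Properties (i) and (ii) hold provided that $\eta\ge N^{-C}$.

Both $\hat\sigma^{\otimes n}$ and $\sum_i\hat Q^{(i)}$ are block diagonal with
respect to the set of sites that lie in the hub space. With no hub, the second
operator is positive definite. With two or more hubs, its eigenvalues are at
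most $-2mL+(m-1)(2L-1)<0$. So its kernel lies in the $n$ blocks with exactly
one hub. Let $R_j$ be the eigenprojection of
$Q_{\rm tot}:=\sum_{i=1}^mQ^{(i)}$ on $\mathcal K_1^{\otimes m}$ for the
eigenvalue $j$. In each of the $n$ blocks, the kernel is the range of the
isometry
\[
\mathcal J:=\sum_{j=0}^{mL-1}\ket j\otimes I_{\mathcal C}\otimes R_j
\ :\ \mathcal C\otimes\mathcal K_1^{\otimes m}\to
\mathcal K_0\otimes\mathcal K_1^{\otimes m}.
\]
Using $\sum_je^{2\pi\ii\theta j/L}R_j=e^{2\pi\ii\theta Q_{\rm tot}/L}$ and
\eqref{eq:shift}, we find
\[
\mathcal J^*(M_0\otimes M_1^{\otimes m})\mathcal J=H+\eta B,
\]
where
\[
H:=\bigoplus_{c\in\Z_L^m}H_c\otimes I_{\mu^m},\qquad
B:=I_{\mathcal C}\otimes\sum_jR_jM_1^{\otimes m}R_j.
\]
Consequently
\begin{equation}\label{eq:Z}
Z(\hat\sigma^{\otimes n},P)=n\eta\tr(H+\eta B)^{-1}.
\end{equation}

The norm of $B$ may be exponentially large, but only on a subspace of small
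relative dimension. Indeed, $B$ is the average of the $mL$ conjugates of
$I_{\mathcal C}\otimes M_1^{\otimes m}$ by the unitaries
$e^{2\pi\ii kQ_{\rm tot}/(mL)}$, $0\le k<mL$. By Lemma~\ref{lem:count}, we can
write $B=B_1+B_2$ with $B_1,B_2\succeq0$ and
\[
\norm{B_1}\le(2K^2)^J,\qquad \rank B_2\le mLN^{-J}\cdot wEd_1^m.
\]
Recall that $H\succeq I/K$. Adding $\eta B_1$ to $H$ changes the inverse by at
most $\eta K^2\norm{B_1}$ in norm. Adding $\eta B_2$ then changes it by an
operator of norm at most $K$ and rank at most $\rank B_2$. Therefore
\[
\frac{\abs{\tr(H+\eta B)^{-1}-\tr H^{-1}}}{wd_1^m}
\le E\big(\eta K^2(2K^2)^J+KmLN^{-J}\big).
\]
Choose first a universal constant $J$, and then $\eta=N^{-C}$, so that the
right side is at most $t^2$. By Lemma~\ref{lem:ring}(ii),
$\tr H^{-1}/(wd_1^m)$ is within $27t^2$ of $r$. Hence \eqref{eq:Z} gives (iv)
with $\Lambda:=n\eta wd_1^m$. Finally, $d^n\le2d_1^{m+1}$ and $d_1/w=\mu L/4$,
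so $\Lambda\ge N^{-C}d^n$.
\end{proof}

\begin{theorem}[The reduction]\label{thm:reduction}
In time $\poly(2^b,N)$ one can construct three pairs $(\rho,\sigma)$ of density
matrices, of dimension at most $2^bN^C$, such that
$\rho^{\otimes n},\sigma^{\otimes n}$ are in the flat regime. From estimates of
the three distances $\TD(\rho^{\otimes n},\sigma^{\otimes n})$ with additive
error $N^{-C}$, one can compute $\re\tau(U)$ with error $1/N$ within the same
time bound.
\end{theorem}

\begin{proof}
Take the objects of Lemma~\ref{lem:charge}, and put $\gamma:=u/(2mL)$ and
\[
\hat\rho:=\hat\sigma^{1/2}e^{\gamma\hat Q}\hat\sigma^{1/2},\qquad
\Sigma:=\hat\sigma^{\otimes n},\qquad
Y:=(e^{\gamma\hat Q})^{\otimes n}-I.
\]
The projection onto $\ker Y$ is $P$, and the nonzero eigenvalues of $Y$ have
modulus in $[\gamma/2,1]$. The function in Lemma~\ref{lem:corner} is
\[
f(x)=\norm{\hat\rho^{\otimes n}-(1-x)\hat\sigma^{\otimes n}}_1.
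\]
Let $\kappa\ge N^{-C}$ be a lower bound on the eigenvalues of $\hat\sigma$. By
Lemma~\ref{lem:count}, Lemma~\ref{lem:corner} applies with $\mathsf d=d^n$,
$g=\gamma/2$, $\beta=\kappa^{J'}$ and $\nu=N^{-J'}$, for any $J'$. Since
$d^n\le N^C\Lambda$, we may choose a universal constant $J'$, and then
$h=N^{-C}\le u$, so that the error in that lemma is at most $t^2\Lambda$. Thus
\begin{equation}\label{eq:final}
\abs{\frac{f(h)+f(-h)-2f(0)}{2h\Lambda}-r}\le29t^2.
\end{equation}

It remains to express $f(x)$, for $x\in\{-h,0,h\}$, through a trace distance.
Let $A:=\hat\rho$, $B:=(1-x)^{1/n}\hat\sigma$ and $z:=(1+2u)d$. Both $A$ and
$B$ have norm at most $1+2u$ and trace at least $(1-2u)d$. Let $d'$ be the
power of two in Lemma~\ref{lem:charge}(iii), and write $d'=d+e_1+e_2$ with
integers $e_1,e_2\ge4ud$. Define density matrices on $\C^{d'}$ by
\[
\rho:=\frac1z\Big(A\oplus\frac{z-\tr A}{e_1}I_{e_1}\oplus0\Big),
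\qquad
\sigma:=\frac1z\Big(B\oplus0\oplus\frac{z-\tr B}{e_2}I_{e_2}\Big).
\]
Their norms are at most $1/d\le(1+12u)/d'$, and $12u\le1/(8n^2)$, so they are
flat with room to spare. Outside $(\C^d)^{\otimes n}$ their tensor powers have
orthogonal supports. Hence
\[
2\TD(\rho^{\otimes n},\sigma^{\otimes n})
=z^{-n}f(x)+2-(\tr A/z)^n-(\tr B/z)^n.
\]
Since $z^n\le2d^n\le N^C\Lambda$, estimates of the three distances with error
$N^{-C}$ determine the quotient in \eqref{eq:final} with error $t^2$. This
gives $r$ with error $30t^2$, and so $\re\tau(U)$ with error $15t\le1/N$.

Finally, moving $\rho$ and $\sigma$ by $\delta$ in trace distance changes
$\TD(\rho^{\otimes n},\sigma^{\otimes n})$ by at most $2n\delta$. It therefore
suffices to compute all matrices to precision $1/\poly(2^b,N)$. Mixing in a
small multiple of $I/d'$ before rounding keeps $\rho$ and $\sigma$ positive and
flat.
\end{proof}

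The converse reduction uses standard tools; compare \cite{CM18,GSLW19}.

\begin{lemma}\label{lem:converse}
Additive estimation of $\TD(\rvec,\svec)$ in the flat regime reduces to trace
estimation in time $\poly(n,d,1/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $c:=(1+n^{-2})/d$, so that $\rho_i/c$ and $\sigma_i/c$ are contractions,
and let $H:=(\rvec-\svec)/(2c^n)$. Then $\TD(\rvec,\svec)=(cd)^n\tau(\abs H)$,
and $(cd)^n\le3$.

Dilate each $\rho_i/c$ to a unitary acting on site $i$ and one shared flag
qubit; it has a circuit of size $\poly(d)$. Apply these unitaries in turn.
After each one, if the flag is $1$, increment a counter with more than $n$
values. The block of this circuit in which flag and counter start and end at
zero is $\rvec/c^n$. Do the same for $\svec$, and combine the two circuits
using one more qubit. We obtain a circuit $W$ with $a=O(\log n)$ ancillas whose
all-zero block is $H$.

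Let $R:=2\proj0-I$ act on the ancillas. By Jordan's lemma on two reflections,
the all-zero block of $W_j:=(RW^*RW)^j$ is the Chebyshev polynomial
$T_{2j}(H)$. Hence
\[
\tau(T_{2j}(H))=2^{a-1}\re\big(\tau(W_j)+\tau(W_jR)\big).
\]
On $[-1,1]$ we have
\[
\abs x=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(x),
\]
and $O(1/\varepsilon)$ terms of this series suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Combine Theorem~\ref{thm:reduction}, for $b=1$, with Lemma~\ref{lem:converse}.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}

We use Theorem~4.1 of \cite{AKS26}. It states that for $n\ge2$ and
$p_i,q_i\in[0,1/(2n)]$,
\begin{equation}\label{eq:aks}
\Big|\prod_i(1-p_i)-\prod_i(1-q_i)\Big|
\le\Big(2-\frac1n\Big)\sum_i
\Big|p_i\prod_{j\ne i}(1-p_j)-q_i\prod_{j\ne i}(1-q_j)\Big|.
\end{equation}
The next lemma is an operator version of the slice bounds in that paper.

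\begin{lemma}[Decay of slices]\label{lem:decay}
In the small regime with $n\ge2$, we have $\Delta_0\le2\Delta_1$ and
$\Delta_j\le5\Delta_1/(j-1)!$ for $j\ge1$.
\end{lemma}

\begin{proof}
The sum on the right of \eqref{eq:aks} equals
$\sum_i\abs{\tr\delta_{\{i\}}}\le\Delta_1$, which gives the first claim. Put
\[
\alpha:=\prod_i(1-p_i),\quad\beta:=\prod_i(1-q_i),\quad
a_i:=\frac{A_i}{1-p_i},\quad b_i:=\frac{B_i}{1-q_i}.
\]
Then $\norm{a_i}_1,\norm{b_i}_1\le1/n$ and $\abs{\alpha-\beta}=\Delta_0$. From
$\beta(a_i-b_i)=\delta_{\{i\}}-(\alpha-\beta)a_i$ we obtain
$\beta\sum_i\norm{a_i-b_i}_1\le3\Delta_1$. For $\abs S=j$, telescoping the
tensor products gives
\[
\norm{\delta_S}_1\le\Delta_0n^{-j}+\beta n^{1-j}\sum_{i\in S}\norm{a_i-b_i}_1.
\]
Each $i$ lies in $\binom{n-1}{j-1}$ such sets, so
$\Delta_j\le2\Delta_1/j!+3\Delta_1/(j-1)!$.
\end{proof}

\begin{lemma}[Isolating the top slice]\label{lem:top}
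Let $\rho,\sigma$ be density matrices, $p:=1/(2n)$, $\rho':=(1-p)\oplus p\rho$
and $\sigma':=(1-p)\oplus p\sigma$. Then
\[
\TD(\rho^{\otimes n},\sigma^{\otimes n})
=p^{-n}\sum_{j=1}^n\binom nj(p-1)^{n-j}\,
\TD(\rho'^{\otimes j},\sigma'^{\otimes j}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:slices},
\[
\TD(\rho'^{\otimes j},\sigma'^{\otimes j})
=\sum_{i=1}^j\binom jip^i(1-p)^{j-i}\,\TD(\rho^{\otimes i},\sigma^{\otimes i}).
\]
Now apply binomial inversion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
(a) Lemma~\ref{lem:decay} gives $\sum_{j>k}\Delta_j\le10\Delta_1/k!$. Together
with \eqref{eq:slices} and $\Delta_1\le2\TD(\rvec,\svec)$, this proves the
inequalities. Some $k=O(k_\varepsilon)$ satisfies $10/k!\le\varepsilon/2$. The
slices up to $k$ consist of at most $(n+1)^k$ explicit matrices of dimension at
most $d^k$, and we compute their trace norms to relative error $\varepsilon/2$.

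(b) Given a circuit on $\ell$ qubits, take
$m:=\lceil\sqrt{\ell/\log\ell}\,\rceil$ and $b:=\lceil\ell/m\rceil$, and add
idle qubits if necessary. Apply Theorem~\ref{thm:reduction} with
$N=\poly(\ell)$, and then apply Lemma~\ref{lem:top} to each of the three pairs.
The coefficients in that lemma have absolute sum at most $(4n)^n$. So it
suffices to estimate $3n$ distances in the small regime, each with identical
factors, to additive error
\[
\varepsilon:=N^{-C}(4n)^{-n}=2^{-\Theta(b)}.
\]
The local dimension is $2^{O(b)}$, and $k_\varepsilon=\Theta(m)$. After the
usual amplification of the success probability, the total running time is
$2^{O(b)}\cdot2^{o(mb)}=2^{o(\ell)}$.
\end{proof}

\appendix

\section{Diffie--Hellman and trace estimation}\label{sec:ddh}

Let $q$ be prime, and let $g\in\mathbb F_q^\times$ have odd prime order $p$.
The DDH problem is to decide, from $p,q,g,g^\alpha,g^\beta,g^\gamma$, whether
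$\gamma\equiv\alpha\beta\pmod p$. We turn it into the question of whether two
explicit unitaries almost commute.

\begin{theorem}\label{thm:ddh}
From a DDH instance one can construct, in randomized time $\poly(\log q)$, a
circuit $U$ on $O(\log p)$ qubits with the following properties. If
$\gamma\equiv\alpha\beta$, then $\re\tau(U)\ge0.99$ always. Otherwise
$\abs{\E\,\tau(U)}\le1/p+0.01$.
\end{theorem}

The first lemma is a known one-qubit form of Barrington's theorem
\cite{Bar89,CKP13}; that theorem was brought to the one-clean-qubit model in
\cite{ASV06}. The idea of hashing a group element to a single bit appears, for
period finding, in \cite{MS22}.

\begin{lemma}\label{lem:barrington}
Let $F$ have a Boolean circuit of fan-in two and depth $h$. One can construct a
quantum circuit of size $C^h$ that maps $\ket x\otimes\phi$ to
$(-1)^{F(x)}\ket x\otimes\phi$ for every state $\phi$ of one extra qubit.
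\end{lemma}

\begin{proof}
We build by induction a circuit that applies $(\lambda R)^{F(x)}$ to the extra
qubit, where $\lambda$ is a phase and $R$ is a traceless Hermitian unitary.
Conjugation lets us choose $R$ freely. A variable needs one controlled gate.
For a negation, invert the circuit and append the gate $\lambda R$. For a
conjunction, take the group commutator of the two circuits, with $R$ equal to
the Hadamard matrix in one and the Pauli matrix $\mathsf Z$ in the other. The
phases cancel, leaving $\mathsf{XZ}=-\ii\mathsf Y$ if both inputs are true and
$I$ otherwise. At the end, take the commutator with a fixed gate that
anticommutes with $R$.
\end{proof}

Write $\omega:=e^{2\pi\ii/p}$ and $\norm A_\tau:=\tau(A^*A)^{1/2}$. Let $M\ge p$
be a power of two, and let
$f_\xi:=M^{-1/2}\sum_{x=0}^{M-1}e^{2\pi\ii x\xi/M}\ket x$, for $\xi\in\Z_M$, be
the Fourier basis of $\C^M$. Define unitaries by
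\[
Z\ket x:=\omega^x\ket x,\qquad Xf_\xi:=\omega^{\lfloor p\xi/M\rfloor}f_\xi.
\]

\begin{lemma}\label{lem:weyl}
$\norm{XZ-\omega ZX}_\tau\le C(p/M)^{1/4}$.
\end{lemma}

\begin{proof}
Put $R:=\sqrt{M/p}$, and measure distances modulo $M$. Summing a geometric
series gives
\[
\abs{\langle f_{\xi'},Zf_\xi\rangle}
\le\frac1{2\operatorname{dist}(\xi',\xi+M/p)}.
\]
So $Zf_\xi$ has squared mass at most $C/R$ on frequencies farther than $R$ from
$\xi+M/p$. If $\xi$ is farther than $R$ from $(M/p)\Z$, every remaining
frequency satisfies
$\lfloor p\xi'/M\rfloor\equiv\lfloor p\xi/M\rfloor+1\pmod p$. For such $\xi$ we
get $\norm{(XZ-\omega ZX)f_\xi}^2\le C/R$. The other $\xi$ form a fraction at
most $CpR/M=C/R$. Averaging over $\xi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ddh}]
By Lemma~\ref{lem:weyl} we can choose $M=\Theta(p^{21})$ so that
$\delta:=\norm{XZ-\omega ZX}_\tau\le p^{-5}/200$. Put
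\[
A:=Z\otimes Z^\alpha,\qquad B:=X^\gamma\otimes X^{-\beta},\qquad
\kappa:=\gamma-\alpha\beta.
\]
Since $X^p=Z^p=I$, all exponents may be taken in $\{0,\dots,p-1\}$. Exchanging
one pair of factors at a time gives
\begin{equation}\label{eq:weyl}
\norm{B^jA^l-\omega^{\kappa jl}A^lB^j}_\tau\le2p^4\delta
\qquad(0\le j,l<p).
\end{equation}
For $y\in\Z_p$, let $\varphi(y)\in\{\pm1\}$ be the parity of a uniformly random
subset of the bits of $g^y\bmod q$, the subset being the same for all $y$. Let
$\psi$ be an independent copy of $\varphi$. Write
$\varphi(y)=\sum_l\hat\varphi(l)\omega^{ly}$, and similarly for $\psi$. Define
\[
\Phi:=\sum_l\hat\varphi(l)A^l,\qquad\Psi:=\sum_j\hat\psi(j)B^j,\qquad
U:=\Phi\Psi\Phi^*\Psi^*.
\]

We first check that $U$ has a small circuit. The operator $\Phi$ multiplies
$\ket{x_1}\otimes\ket{x_2}$ by the chosen parity of
$g^{x_1}(g^\alpha)^{x_2}\bmod q$. The operator $\Psi$ multiplies
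$f_{\xi_1}\otimes f_{\xi_2}$ by the chosen parity of
\[
(g^\gamma)^{\lfloor p\xi_1/M\rfloor}(g^{-\beta})^{\lfloor p\xi_2/M\rfloor}
\bmod q.
\]
Each of these group elements is a product of precomputed powers, selected by
the bits of the exponents. Iterated integer multiplication and integer division
have circuits of logarithmic depth, constructible in polynomial time
\cite{BCH86}. Hence Lemma~\ref{lem:barrington} and the quantum Fourier
transform on $\Z_M$ give a circuit for $U\otimes I_2$, with $2\log_2M+1$ qubits
and $\poly(\log q)$ gates.

Suppose that $\kappa\equiv0$. We have
$\sum_l\abs{\hat\varphi(l)}\le\sqrt p$, and likewise for $\psi$. So
\eqref{eq:weyl} gives
\[
\abs{\tau(U)-1}\le\norm{\Phi\Psi-\Psi\Phi}_\tau\le2p^5\delta\le0.01.
\]
Now suppose that $\kappa\not\equiv0$. The values of $\varphi$ satisfy
$\E\,\varphi(y)\varphi(y')=\mathbf 1_{y=y'}$, so
$\E\,\hat\varphi(l)\overline{\hat\varphi(l')}=\mathbf 1_{l=l'}/p$. The same
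holds for $\psi$. Therefore
\[
\E\,\tau(U)=\frac1{p^2}\sum_{j,l}\tau(A^lB^jA^{-l}B^{-j}).
\]
By \eqref{eq:weyl}, this is within $0.01$ of
$p^{-2}\sum_{j,l}\omega^{-\kappa jl}=1/p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ddh}]
By Theorem~\ref{thm:ddh}, DDH is decided with bounded error by averaging
constant-accuracy estimates of $\re\tau(U)$ over a constant number of
independent circuits. Since $\TD\le1$, an FPRAS also achieves additive error
$\varepsilon$, so the first claim follows from Theorem~\ref{thm:flat}. The
second follows from Theorem~\ref{thm:small}(b) with $\ell=\Theta(\log p)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS83}
M. Ajtai, J. Koml\'os, and E. Szemer\'edi.
\newblock Sorting in $c\log n$ parallel steps.
\newblock \emph{Combinatorica} 3: 1--19, 1983.

\bibitem{ASV06}
A. Ambainis, L. J. Schulman, and U. Vazirani.
\newblock Computing with highly mixed states.
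\newblock \emph{Journal of the ACM} 53: 507--531, 2006.

\bibitem{ABG26}
K. Anand, A. Benford, and H. Guo.
\newblock Linear time approximation of the TV distance between product distributions.
\newblock arXiv:2607.27088, 2026.

\bibitem{AT75}
W. N. Anderson and G. E. Trapp.
\newblock Shorted operators II.
\newblock \emph{SIAM Journal on Applied Mathematics} 28: 60--71, 1975.

\bibitem{AKS26}
A. Avital, A. Kontorovich, and G. Salafatinos.
\newblock TV over Bernoulli products: the small parameter regime.
\newblock arXiv:2602.21828, 2026.

\bibitem{AKVZ26}
A. Avital, A. Kontorovich, R. Vershynin, and G. Zou.
\newblock Total variation distance between product distributions: an analytic proxy.
\newblock arXiv:2609.21049, 2026.

\bibitem{Bar89}
D. A. Barrington.
\newblock Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$.
\newblock \emph{Journal of Computer and System Sciences} 38: 150--164, 1989.

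\bibitem{BCH86}
P. W. Beame, S. A. Cook, and H. J. Hoover.
\newblock Log depth circuits for division and related problems.
\newblock \emph{SIAM Journal on Computing} 15: 994--1003, 1986.

\bibitem{BGM23}
A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran.
\newblock On approximating total variation distance.
\newblock In \emph{IJCAI}, pages 3479--3487, 2023.

\bibitem{Bon98}
D. Boneh.
\newblock The decision Diffie--Hellman problem.
\newblock In \emph{Algorithmic Number Theory (ANTS-III)}, pages 48--63, 1998.

\bibitem{CM18}
C. Cade and A. Montanaro.
\newblock The quantum complexity of computing Schatten $p$-norms.
\newblock In \emph{TQC}, 2018.

\bibitem{CKP13}
A. Cosentino, R. Kothari, and A. Paetznick.
\newblock Dequantizing read-once quantum formulas.
\newblock In \emph{TQC}, 2013.

\bibitem{FGJW23}
W. Feng, H. Guo, M. Jerrum, and J. Wang.
\newblock A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
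\newblock In \emph{SOSA}, pages 343--347, 2023.

\bibitem{FLL24}
W. Feng, L. Liu, and T. Liu.
\newblock On deterministically approximating total variation distance.
\newblock In \emph{SODA}, pages 1766--1791, 2024.

\bibitem{GSLW19}
A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe.
\newblock Quantum singular value transformation and beyond.
\newblock In \emph{STOC}, pages 193--204, 2019.

\bibitem{HMNW26}
K. He, D. Myrisiotis, J. Nie, and Z. Wan.
\newblock Approximating the trace distance between product quantum states.
\newblock arXiv:2608.01841, 2026.

\bibitem{Hel76}
C. W. Helstrom.
\newblock \emph{Quantum Detection and Estimation Theory}.
\newblock Academic Press, 1976.

\bibitem{KSV02}
A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi.
\newblock \emph{Classical and Quantum Computation}.
\newblock American Mathematical Society, 2002.

\bibitem{KL98}
E. Knill and R. Laflamme.
\newblock Power of one bit of quantum information.
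\newblock \emph{Physical Review Letters} 81: 5672--5675, 1998.

\bibitem{MS22}
A. May and L. Schlieper.
\newblock Quantum period finding is compression robust.
\newblock \emph{IACR Transactions on Symmetric Cryptology}, 2022.

\bibitem{SJ08}
P. W. Shor and S. P. Jordan.
\newblock Estimating Jones polynomials is a complete problem for one clean qubit.
\newblock \emph{Quantum Information and Computation} 8: 681--714, 2008.

\bibitem{Smi26}
G. Smirnov.
\newblock TV between Bernoulli products, up to constants.
\newblock arXiv:2609.19222, 2026.

\bibitem{Wat02}
J. Watrous.
\newblock Limits on the power of quantum statistical zero-knowledge.
\newblock In \emph{FOCS}, pages 459--468, 2002.

\end{thebibliography}
\end{document}
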